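# Polynomial-complexity MaxWeight Scheduling for Clustered SCFDMA: The Number of Clusters Needed to Approach the Single-carrier Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MaxWeight scheduling on an uplink where rates add over sub-bands and each user may hold at most $c$ clusters of consecutive sub-bands. The case $c=1$ is single-carrier FDMA, for which MaxWeight is NP-hard. We first show that no fixed number of clusters removes this hardness. For every fixed $c$, it is NP-hard to reach a fraction $1-\exp(-O(\sqrt c))$ of the optimal single-carrier weight using $c$ clusters, even on ON-OFF channels. We then give a randomized algorithm that reaches a fraction $1-\epsilon$ on every instance using $O(\log^2(1/\epsilon))$ clusters, in expected time polynomial in the input size and $1/\epsilon$.

Thus, unless NP = RP, the number of clusters that an efficient algorithm needs is $\Theta(\log^2(1/\epsilon))$. When arrivals and channels are bounded and i.i.d. over time, the algorithm stabilizes a $1-\epsilon$ fraction of the single-carrier capacity region, whatever the correlations across users and sub-bands.

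**Keywords:** Uplink scheduling, clustered SCFDMA, MaxWeight, Cut-and-splice

## I. Introduction

Handsets transmit with small power amplifiers, which work best when a user's sub-bands are adjacent. Schedulers work best when they can give each sub-band to whichever user benefits most. The LTE uplink settled this conflict in favor of the amplifier by adopting single-carrier FDMA (SCFDMA), in which each user receives one run of consecutive sub-bands. Clustered SCFDMA is a compromise that allows a few such runs, called clusters. For instance, a user holding sub-bands $1,2,5,6,7$ has two clusters.

Bodas and Sadiq [1] proved that MaxWeight scheduling [2] is NP-complete under the single-carrier constraint. They offered this as an argument for moving to clustered SCFDMA. Their own efficient scheduler is analyzed for channels that are i.i.d. across users and sub-bands. This leaves open whether clusters actually cure the computational problem. With unlimited clusters MaxWeight is trivial. Are two clusters, or a hundred, enough for an efficient scheduler to do as well as the ideal single-carrier scheduler on arbitrary channels?

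We answer this question in the additive-rate model of [1]. Unless NP = RP, no fixed number is enough (Theorem 1). However, the Cut-and-splice (CS) algorithm presented here loses only a fraction $\epsilon$ of the single-carrier optimum with $O(\log^2(1/\epsilon))$ clusters per user, independently of the size of the system (Theorems 2 and 3). The two bounds match up to a constant factor in the number of clusters (Corollary 1). In contrast, any analysis based on the usual linear relaxation needs $\Omega(1/\epsilon)$ clusters (Section VI).

There are two lessons. (i) Clusters do compensate for limited computation, and the worst-case loss falls faster than any power of their number $c$. (ii) Unless NP = RP, the loss falls as $\exp(-\Theta(\sqrt c))$ and no faster.

Our constants are large and not optimized. The hardness result covers every fixed $c$, including the two clusters of LTE-Advanced [3], but the algorithmic guarantee applies only to large $c$.

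## II. Related Work

Contiguous sub-band allocation was shown to be NP-hard for proportional fairness in [4] and for MaxWeight in [1]. Approximation algorithms for uplink scheduling appear in [5], [6]. With one cluster, MaxWeight is a special case of weighted job interval selection, which has a $1/2$-approximation [7]. It is also the discrete form of welfare maximization in connected cake division [8]. For that problem, [9] gives a $(1/2-o(1))$-approximation and proves APX-hardness, which corresponds to the case $c=1$ of Theorem 1. The welfare gained by allowing several pieces per agent is studied in [10]. Better ratios are known for unweighted interval scheduling [11], [12], but those results do not cover queue-length weights. We know of no earlier work that determines the trade-off between clusters and efficiently attainable weight.

Our methods have several precedents.

- A squared logarithm, caused by critical branching in a tree, occurs in the group Steiner problem [13], [14] and in robust shortest paths [15]. Our recursive reduction follows the general pattern of those lower bounds. Here the tree must be enforced by additive weights on a line.
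- The inequalities in our linear program are ordinary clique inequalities. They play the role of the subtree constraints in [13], [15].
- The parameter $r(f)$ in Section V is the stack distance from the analysis of paging.
- The passage from an expectation bound to an exponential tail is Khas'minskii's restart argument.
- The passage from approximate MaxWeight to throughput is the standard drift argument [2], [16].

The main new ingredient is the rounding. Intervals cross, so they do not form a tree, and cutting them into dyadic pieces costs another logarithmic factor. Our rounding cuts each interval a constant number of times on average.

## III. System Model

There are $n$ queues (users) and $m$ servers (sub-bands), and the servers are numbered in frequency order. In timeslot $t$, queue $i$ receives $A_i(t)\le M$ packets, and server $j$ can serve $X_{ij}(t)\le K$ of its packets. Let $Y_{ij}(t)\in\{0,1\}$ indicate that server $j$ is given to queue $i$. As in [1],
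$$Q_i(t)=\Big(Q_i(t-1)+A_i(t)-\sum_j X_{ij}(t)Y_{ij}(t)\Big)^+ .$$
In particular, the rates do not depend on how many clusters a user holds.

A **$c$-cluster allocation** satisfies two conditions:

1. Each server is given to at most one queue.
2. The servers given to any one queue form a union of at most $c$ intervals.

Given queue-lengths $L_i$ and rates $X_{ij}$, the **weight** of an allocation is $\sum_{i,j}L_iX_{ij}Y_{ij}$. Table I lists the remaining notation. Logarithms are natural unless a base is shown.

| Symbol | Meaning |
|---|---|
| $[m]$ | The set $\{1,\dots,m\}$ |
| $I,J$ | Nonempty intervals of servers |
| $w_{ij}$ | The weight $L_iX_{ij}$ |
| $w_i(I)$ | The sum $\sum_{j\in I}w_{ij}$ |
| $\mathrm{OPT}_c$ | The largest weight of a $c$-cluster allocation |

*Table I. Notation.*

**Arrival and channel processes.** Only Theorem 4 makes a statistical assumption, namely that $(A(t),X(t))$ is i.i.d. over timeslots. Its law within a timeslot is arbitrary. The single-carrier capacity region $\Lambda_1$ consists of the nonnegative vectors dominated by the mean service vector of some randomized rule that maps $X(t)$ to a $1$-cluster allocation.

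## IV. Computational Hardness

We give the scheduler $c$ clusters per queue and ask it only to compete with the best single-carrier allocation.

**Definition 1** (Clustered MaxWeight problem, $\mathrm{PC}(c,\epsilon)$). Given $(L_i)$, $(X_{ij})$ and a number $W>0$, distinguish the case $\mathrm{OPT}_1\ge W$ from the case $\mathrm{OPT}_c\le(1-\epsilon)W$. ⋄

**Theorem 1.** *There is an absolute constant $C_1$ such that $\mathrm{PC}(c,\exp(-C_1\sqrt c))$ is NP-hard for every fixed integer $c\ge1$. This holds even if all $X_{ij}\in\{0,1\}$ and all $L_i$ are positive integers at most $\exp(C_1\sqrt c)$.*

*Proof.* See Appendix A. ∎

Theorem 1 concerns the per-timeslot optimization. We do not claim a throughput lower bound for schedulers that avoid this optimization.

## V. The Cut-and-splice Algorithm

The algorithm starts from the following linear program, in which $x_{i,I}\ge0$ is the extent to which queue $i$ receives the interval $I$:
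$$\max\ \sum_{i,I}w_i(I)\,x_{i,I}$$
subject to
$$\sum_{I:\,I\cap J\ne\emptyset}x_{i,I}+\sum_{i'\ne i}\ \sum_{I\supseteq J}x_{i',I}\le1\qquad\text{for all } i,J.\tag{1}$$
Any two variables in (1) belong to the same queue or to overlapping intervals. Every single-carrier allocation is therefore feasible, and the optimal value is at least $\mathrm{OPT}_1$. Taking $|J|=1$ shows that each server has load at most $1$. Taking $J=[m]$ shows that each queue has total mass at most $1$.

We turn $x$ into a collection of **blocks**, each occupying an interval, that covers every server exactly $N$ times.

- A *real* block belongs to a queue.
- An *idle* block belongs to no queue and occupies one server.
- Real and idle blocks are called *ordinary*. They come in identical pairs, called *twins*.
- There are also $N$ *dummy* blocks on each of two fictitious servers, $0$ and $m+1$.

The following subroutine joins the blocks into $N$ **threads**, each of which will give an allocation.

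---

**Splice subroutine**

**Input:** A collection of blocks as above, with $N$ even.

**Steps:**

1. *Events.* Consider the boundaries $b=0,\dots,m$ in order. At boundary $b$, list the blocks that end at server $b$, and separately those that start at server $b+1$. The lists have the same even length. In both lists, put real blocks before idle blocks, and keep twins adjacent and in a fixed order. For each $k$ in turn, create an *event* at which the $k$-th block of the first list *dies* and the $k$-th block of the second list is *born*. Number all events consecutively from $1$.

2. *Ranks.* Blocks are ordered in age by birth. The initial dummies are the oldest, in any fixed order. The *rank* of a living block is one plus the number of younger living blocks. Let $r(f)$ be the rank of $f$ just before its death, with $r=\infty$ for the final dummies. For ordinary $f$, let $H(f)$ be the set of events, strictly between its birth and death, at which an older block dies.

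3. *Odd events.* Each ordinary $f$ with $r(f)\ge4$ chooses $U(f)$ uniformly among the odd events of $H(f)$. It is *selected* at that event.

4. *Even events.* If $g$ dies at an even event, each living ordinary $f$ with $r(f)<r(g)$ is *marked* at that event with probability $1/r(f)$. A marked block $f$ is *selected* unless some younger marked block $f'$ has $r(f')\ge r(f)$. All choices $U(f)$ and all marks are independent.

5. *Threads.* Start one thread in each initial dummy. At each event, let $f_0$ be the dying block, let $f_1,\dots,f_k$ be the selected blocks from oldest to youngest, and let $f_{k+1}$ be the newborn. Simultaneously move the thread in $f_l$ to $f_{l+1}$ for $0\le l\le k$. Between boundaries $j-1$ and $j$, each thread *reads* server $j$ in the block that it occupies.

**Output:** The $N$ threads. ⋄

---

**Cut-and-splice (CS) algorithm**

**Input:** Nonnegative rational weights $w_{ij}$, a rational $\epsilon\in(0,1/2]$, and a cluster budget $c$.

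**Steps:**

1. Set $\eta=\epsilon/4$ and $N=2\lceil nm^2/\eta\rceil$. Find an optimal solution $x$ of the linear program.

2. Create $2\lfloor(1-\eta)Nx_{i,I}/2\rfloor$ real blocks of queue $i$ on $I$, each of weight $w_i(I)$. Let $w_{\rm tot}$ be the total weight of all real blocks. Add idle blocks until each server is covered $N$ times. Each server receives an even number of them, and at least $\eta N$.

3. Run Splice. For each thread and each queue $i$, keep the first $c$ blocks of $i$ in which the thread reads a server, and give $i$ the servers read in those blocks. This defines one allocation per thread.

4. If the $N$ allocations have total weight less than $(1-2\eta)w_{\rm tot}$, repeat Step 3.

**Output:** The heaviest of the $N$ allocations. ⋄

---

Informally, splicing loses no weight, because every server of every block is read by exactly one thread. Weight is lost only when a thread meets the same queue more than $c$ times. The two kinds of event make this unlikely. The odd events ensure that passing through a block $f$ randomizes a thread over about $r(f)$ possibilities. The even events ensure that a thread cannot stay for long among blocks with small $r$.

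We begin with some deterministic facts.

**Lemma 1.**

*(a) Living blocks have distinct ranks. For ordinary $f$, the rank never exceeds $r(f)=1+|H(f)|$.*

*(b) Twins have the same value $r\ge2$. They die at an odd event and the following even event. The set $H(f)$ has at most $r(f)/2$ even events and at least $r(f)/2-1$ odd events.*

*(c) Every real block has $r(f)>\eta N$.*

*(d) A block $f$ can be marked or selected only at events of $H(f)$. Each living block holds exactly one thread, and threads move only to younger blocks.*

*Proof.* See Appendix B. ∎

The analysis follows threads backward. An **entrance** is a pair $(f,s)$, where $f$ is ordinary and $s$ is either its birth or an event at which it can be selected. The **predecessor** of $(f,s)$ is the youngest block $g$ older than $f$ such that

- $U(g)=s$, if $s$ is odd;
- $g$ is marked at $s$, if $s$ is even and is the birth of $f$;
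- $g$ is marked at $s$ and $r(g)>r(f)$, in the remaining case.

If there is no such $g$, the predecessor is the block that dies at $s$.

The **trace** from $(f,s)$ is the history, read backward, of the thread that occupies the predecessor $g$ just before $s$. The trace *steps into* $g$ at $s$. It then *passes through* the entrance $(g,s')$ by which that thread came into $g$, and it continues until it reaches a dummy. The block $f$ itself does not count as visited.

**Lemma 2.**

*(a) Given that a trace passes through an entrance $(g,s')$, and given its course until then, the rest of it is distributed as the trace from $(g,s')$.*

*(b) For any ordinary block $h$, a trace steps into $h$ at an event other than the death of $h$ with probability at most $4/r(h)$.*

*Proof.* See Appendix C. ∎

The next two lemmas state what the odd and the even events achieve.

**Lemma 3.** *Let $h$ be ordinary and let $\rho\ge4$. With probability at most $40/\rho$, a trace visits both $h$ and a younger block $g$ with $r(g)\ge\rho$.*

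*Proof.* See Appendix D. ∎

**Lemma 4.** *Let $\rho\ge4$ be an integer, and let a block with $r\ge\rho$ die at an even event $s$. Suppose that a trace started at a later event is in a block with $r<\rho$ just after $s$. Given its course so far, it steps at $s$ into a block with $r\ge\rho$ with probability at least $1/(11\rho)$.*

*Proof.* See Appendix E. ∎

For an event $s$ after the death of $h$, let $d(h,s)$ be the number of blocks that are alive just after $h$ dies and that die before $s$. Lemmas 3 and 4 combine to give the central estimate.

**Lemma 5.** *Let $h$ be ordinary and let $d(h,s)\ge1$. The trace from an entrance $(f,s)$ visits $h$ with probability at most $C_0/d(h,s)$, where $C_0=32000$.*

*Proof.* See Appendix F. ∎

The inequalities (1) ensure that only $O(d)$ blocks of any one queue have $d(h,s)\le d$. Summing Lemma 5 over those blocks gives a harmonic series, which the idle blocks truncate.

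**Lemma 6.** *Fix a queue $i$ and an entrance. The expected number of blocks of $i$ that the trace visits, and in which its thread reads a server, is at most $R:=10^5(2+\log(1/\eta))$.*

*Proof.* See Appendix G. ∎

**Theorem 2.** *There is an absolute constant $C_2$ with the following property. If $\epsilon\in(0,1/2]$ and $c\ge C_2\log^2(1/\epsilon)$, each execution of Step 3 passes the test in Step 4 with probability at least $1/2$. The output of the CS algorithm is a $c$-cluster allocation of weight at least $(1-\epsilon)\mathrm{OPT}_1$.*

**Theorem 3.** *Under the same conditions, the expected running time of the CS algorithm is polynomial in the input size and $1/\epsilon$.*

*Proof.* See Appendix H for both theorems. ∎

The guarantee holds for every weight matrix, so it yields a throughput guarantee without any knowledge of the channel statistics.

**Theorem 4.** *Let $(A(t),X(t))$ be bounded and i.i.d. over timeslots, as in Section III. Suppose that $\mathbb EA(t)+\zeta\mathbf 1\in(1-\epsilon)\Lambda_1$ for some $\zeta>0$. Run the CS algorithm in every timeslot with $L_i=Q_i(t-1)$ and with $\epsilon,c$ as in Theorem 2. Then, from any fixed initial state,*
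$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_i\mathbb E\,Q_i(t)\le\frac{nM^2+m^2K^2}{2\zeta}.$$

*Proof.* See Appendix I. ∎

Finally, we compare the algorithm with the lower bound. Let $c^*(\epsilon)$ be the least $c$ for which some randomized polynomial-time algorithm finds, on every instance and with probability at least $1/2$, a $c$-cluster allocation of weight at least $(1-\epsilon)\mathrm{OPT}_1$.

**Corollary 1.** *If NP ≠ RP, then $c^*(\epsilon)=\Theta(\log^2(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* Theorems 2 and 3 give the upper bound. If $\epsilon<\exp(-C_1\sqrt c)$, then comparing the output weight of such an algorithm with $(1-\epsilon)W$ solves the problem of Theorem 1 with one-sided error. Hence $c^*(\epsilon)\ge C_1^{-2}\log^2(1/\epsilon)$. ∎

## VI. Extensions

(i) **A clustered benchmark.** Replace each queue by $k$ identical queues. The single-carrier optimum of the new instance is $\mathrm{OPT}_k$. Thus $O(k\log^2(1/\epsilon))$ clusters suffice to obtain $(1-\epsilon)\mathrm{OPT}_k$.

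(ii) **No loss at all.** Suppose the weights $w_{ij}$ are integers at most $w_{\max}\ge1$, and take $\epsilon=1/(2mw_{\max})$. The loss is then less than $1$, so the output has weight at least $\mathrm{OPT}_1$. It uses $O(\log^2(2mw_{\max}))$ clusters, and the expected time is polynomial in $n$, $m$ and $w_{\max}$.

(iii) **Weaker relaxations.** Suppose that (1) is replaced by the usual constraints, which bound only the load of each server and the mass of each queue. Then $c$ clusters cannot guarantee more than a fraction $c/(c+1)$ of the value of the linear program.

To see this, take $q$ zones of $q^3$ servers each. One queue of length $1$ is ON everywhere. Each zone also has $q^2$ local queues of length $q/c$, which are ON in rotation, at $q$ servers each. Give mass $1-1/q$ to the first queue on $[m]$, and mass $1/q$ to each local queue on each of its ON servers. This has value $q^4(1-1/q+1/c)$.

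Now consider a $c$-cluster allocation. A cluster of $l$ servers contains at most $1+l/q^2$ ON servers of a local queue. So the local queues of a zone collect weight at most $(cq^2+q)q/c$. The first queue partly occupies at most $2c$ zones. The total weight is therefore at most $q^4(1+o(1))$ as $q\to\infty$.

## VII. Conclusions

We asked how far the single-carrier constraint must be relaxed before an efficient scheduler can match single-carrier MaxWeight. For additive rates, and unless NP = RP, coming within a factor $1-\epsilon$ takes $\Theta(\log^2(1/\epsilon))$ clusters per user. The Cut-and-splice algorithm attains this order on arbitrary channels. The best fraction attainable with exactly two clusters remains undetermined.

## Appendix A: Proof of Theorem 1

We use the following theorem of Petrank [17]. For some constant $\delta_0>0$, it is NP-hard to distinguish 3-colorable graphs (the YES case) from graphs in which every 3-coloring leaves at least a fraction $\delta_0$ of the edges monochromatic (the NO case).

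For each edge $uv$, form five triples of variables, called *tests*. They are $\{(u,1),(u,2),(u,3)\}$, the corresponding triple for $v$, and $\{(u,a),(v,a),(uv,a)\}$ for $a=1,2,3$. Tests are counted with multiplicity. A set of variables *passes* a test if it contains exactly one of the test's members.

In the YES case, some set passes all tests. In the NO case, every set fails at least a fraction $\delta=\delta_0/5$ of them. Indeed, color each vertex by its chosen color when this is unique, and arbitrarily otherwise. An edge whose five tests are passed is then properly colored.

Put $\gamma=\delta/50$ and $\kappa=\gamma^2/34$. Fix a multiple of four $A_0\ge34/\kappa$, and set
$$\tau=A_0\lceil\sqrt c\,\rceil,\qquad B=16c\tau3^\tau,\qquad\mu=36^{-\tau}/2.$$

Make $B$ copies of each variable. Replace each test by all $B^3$ ways of choosing copies of its members. Let $\mathcal V$ and $\mathcal T$ be the resulting variables and tests. In the NO case, every subset of $\mathcal V$ still fails at least a fraction $\delta$ of $\mathcal T$. This follows by choosing one copy of each variable independently at random and averaging.

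**Property 1.** *Assume the NO case. Let $y:\mathcal V\to[0,\infty)$, let $T$ be uniform in $\mathcal T$, and put $\bar y=\mathbb E\sum_{v\in T}y_v$. With $\phi(z)=z^2/(1+z)$,*
$$\Big(\mathbb E\prod_{v\in T}(1+y_v)^2\Big)^{1/2}\ge1+\bar y+\gamma^2\phi(\bar y).$$

*Proof.* We may assume $\bar y>0$. Let $S$ be the sum of the three values on $T$, and let $D$ be the sum of their pairwise products. We claim that
$$\mathbb ED\ge\gamma\bar y^2\quad\text{or}\quad\mathbb E|S-\bar y|\ge4\gamma\bar y.\tag{2}$$
Otherwise, by Markov's inequality, more than a fraction $1-\delta$ of the tests have $D\le\bar y^2/10$ and $|S-\bar y|\le\bar y/10$. On such a test, the largest value is at least $(S^2-2D)/S\ge0.61\bar y/1.1>\bar y/2$. No second value exceeds $\bar y/2$, since $D<\bar y^2/4$. So the set $\{v:y_v>\bar y/2\}$ passes all these tests, which is a contradiction.

Write $P=\prod_{v\in T}(1+y_v)=1+S+D'$, where $D'\ge D$. If $\mathbb ED'\ge\gamma\phi(\bar y)$, the result follows from $(\mathbb EP^2)^{1/2}\ge\mathbb EP$.

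Otherwise $\mathbb ED'<\gamma\min(\bar y^2,\bar y)$. The second alternative in (2) then holds, and $\mathbb E|P-\mathbb EP|\ge4\gamma\bar y-2\,\mathbb ED'\ge2\gamma\bar y$. Therefore
$$\mathbb EP^2\ge(1+\bar y)^2+4\gamma^2\bar y^2\ge(1+\bar y+\gamma^2\phi(\bar y))^2.\qquad∎$$

Consider the tree whose nodes are the words over $\mathcal V$ of length at most $\tau$. A *pattern* is obtained by choosing a test at the root, keeping the three children that it names, and repeating this at every kept node of depth less than $\tau$. Let $\mathcal P$ be the collection of patterns, indexed by these choices. In a uniformly random pattern, the choices are independent and uniform. Let $p(u)$ be the probability that a random pattern contains the node $u$.

Suppose that some nodes are declared *open*, including the root and the parent of every other open node. Let $z_j$ be the expected number of open nodes of depth $j$ in a random pattern, and let $Z$ be its number of open leaves. Define
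$$G=z_\tau-\frac1{2\tau}\sum_{j=1}^{\tau-1}z_j,\qquad\Delta=\mathbb E(Z-c)^+.$$

**Property 2.** *In the NO case, $G\ge1/4$ implies $\Delta\ge4^{-\tau}$.*

*Proof.* Put $\lambda=8/(\kappa\tau)$. Since $c\le\tau^2/A_0^2$, we have $\lambda c\le\kappa\tau/16$. Let $Z_u$ be the number of open leaves in a random pattern grown from $u$, and define
$$y(u)=\big(\mathbb E\exp(2\lambda\min(Z_u,c))\big)^{1/2}-1.$$
Then $y(u)=0$ if $u$ is not open, and $y(u)\ge\lambda$ if $u$ is an open leaf.

Let $u$ be an open internal node. Let $\bar y(u)$ be the expected sum of $y$ over the three children named by a random test. Given the test, the counts $Z_v$ of these children are independent and sum to $Z_u$. The sum of the numbers $\min(Z_v,c)$ is at most $3c$, and it equals $\min(Z_u,c)$ when $Z_u\le c$. Hence
$$\mathbb E\prod_v(1+y(v))^2\le(1+y(u))^2+e^{6\lambda c}\,\mathbb P(Z_u>c).$$
Taking square roots and applying Property 1 gives
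$$y(u)\ge\bar y(u)+\gamma^2\phi(\bar y(u))-e^{6\lambda c}\,\mathbb P(Z_u>c).\tag{3}$$

Let $a_j=z_\tau^{-1}\sum p(u)y(u)$, where the sum is over nodes of depth $j$. Multiply (3) by $p(u)/z_\tau$ and sum over the open nodes of depth $j$. In any pattern, at most $(Z-c)^+$ nodes of that depth have more than $c$ open leaves below them. Also $z_\tau\ge1/4$, and $\phi$ is convex. Jensen's inequality therefore gives
$$a_j\ge a_{j+1}+\frac{\gamma^2a_{j+1}^2}{z_j/z_\tau+a_{j+1}}-\xi,\qquad\xi:=4e^{6\lambda c}\Delta.\tag{4}$$

Suppose that $\tau\xi\le\lambda/2$, and set $b_j=a_j+(\tau-j)\xi$. By (4), $b_0\ge b_1\ge\dots\ge b_\tau\ge\lambda$. It follows that $a_j\ge b_j/2$.

Call $j\in\{1,\dots,\tau-1\}$ *good* if $z_j\le8z_\tau$. Since $G\ge0$, at most $\tau/4$ of these levels are not good, so at least $\tau/2$ are good. At a good level, (4) gives
$$b_j\ge b_{j+1}+\kappa\min(b_{j+1}^2,b_{j+1}).$$
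While $b\le1$, each good level reduces $1/b$ by at least $\kappa/2$. Since $1/\lambda=\kappa\tau/8$, we have $b>1$ after the deepest $\tau/4$ good levels. Each remaining good level multiplies $b$ by at least $1+\kappa$. Thus $b_0\ge e^{\kappa\tau/8}$.

On the other hand, $b_0\le2a_0\le8e^{\lambda c}\le8e^{\kappa\tau/16}$. These bounds contradict $\kappa\tau\ge34$. Hence $\tau\xi>\lambda/2$, which gives $\Delta\ge e^{-6\lambda c}/\tau^2\ge4^{-\tau}$. ∎

**Reduction.** For each leaf and each pattern containing it, create two consecutive servers, a *spot* followed by its *guard*. There are $m=2\cdot3^\tau|\mathcal P|$ servers. Arrange them by the lexicographic order of their leaves, with the $B$ copies of each variable adjacent in the order of $\mathcal V$. The servers below a node $u$ of depth $j$ then form an interval, called its *region*, of size $m\,p(u)/3^j$.

There are three kinds of queue. Each has rate $1$ where it is said to be ON, and rate $0$ elsewhere.

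1. For each $1\le j\le\tau$, each node $u$ of depth $j-1$, and each original variable $v$, there is a *wide* queue. It is ON throughout the regions of the $B$ children of $u$ labeled by copies of $v$. Its length is $L^{(j)}=1-\frac{\mu}{2\tau}\sum_{l=1}^{j-1}3^l$.
2. Each pattern has a queue that is ON at its spots. Its length is $L^*=L^{(\tau)}+\mu3^\tau$.
3. Each guard has a queue of length $L^*$ that is ON only there.

Note that $L^{(\tau)}\le L^{(j)}\le1\le L^*$.

Given a set of open nodes, define the *nominal value* of a server as follows. It is $L^*$ if the server's leaf is open. It is $L^{(j)}$ if the first non-open node on the path to that leaf has depth $j$. The open regions of depth $j$ contain a fraction $z_j/3^j$ of the servers. So the nominal values sum to $m(1+\mu G)$. Put $W=m(1+\mu/2)$.

**The YES case.** Take a set of original variables that passes all tests. Open the words whose letters are all copies of its members. Every pattern then has exactly one open node at each depth, so $G\ge1/2$.

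At each open internal node, give the wide queue of each variable outside the set its whole ON interval. Give the spots and guards of open leaves to their own queues. This is a $1$-cluster allocation in which every server contributes its nominal value. Hence $\mathrm{OPT}_1\ge W$.

**The NO case.** Take any $c$-cluster allocation. Open the root. Open a child of an open node if the wide queue associated with that child holds no server of the child's region. Call the child *split* if this queue holds some but not all of the region.

A wide queue splits at most $2c$ of its $B$ regions, which have equal size. So at most a fraction $2c\tau/B$ of the servers lie in split regions. Their contributions exceed their nominal values by at most $m(2c\tau/B)\mu3^\tau=m\mu/8$ in total. Every other server contributes at most its nominal value.

Consider a pattern with $Z$ open leaves, whose queue holds $k$ of its spots in those leaves. The other $Z-k$ spots contribute zero, since no wide queue that is ON there holds them. Within each cluster, every held spot except possibly the last is followed by its guard. So the pattern's queue also holds at least $(k-c)^+$ of the corresponding guards, and these contribute zero as well.

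Thus at least $(Z-c)^+$ servers of this pattern fall short of their nominal values by $L^*\ge1$. These servers are distinct for distinct patterns. The weight of the allocation is therefore at most
$$m\Big(1+\mu G+\frac\mu8-\frac{\Delta}{2\cdot3^\tau}\Big).$$
If $G<1/4$, this is at most $m(1+3\mu/8)$. If $G\ge1/4$, then Property 2 and $G\le3^\tau$ show that it is at most $m(1+\mu/8)$. In both cases $\mathrm{OPT}_c\le(1-\mu/16)W$.

Multiplying the lengths and $W$ by $2\tau/\mu$ makes the lengths integers of size $\exp(O(\tau))$. For fixed $c$, the parameters $\tau$ and $B$ are constants, so the reduction takes polynomial time. Since $\tau=O(\sqrt c)$, the theorem follows. ∎

## Appendix B: Proof of Lemma 1

(a) Ranks are distinct by definition. A block has rank $1$ at birth. At each later event of its life, one younger block is born. Its rank therefore rises by one if an older block dies, and is unchanged otherwise.

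(b) Let the twins $f,f'$ be born at events $2k-1,2k$ and die at events $2l-1,2l$. Each pair of events in between kills two blocks that are both older or both younger than $f$ and $f'$. Suppose that $p$ such pairs kill older blocks. Then $H(f)$ consists of these pairs and the event $2k$, while $H(f')$ consists of these pairs and the event $2l-1$. Hence $r(f)=r(f')=2p+2$, and the counts follow.

(c) If a real block ends at server $j$, the idle blocks of server $j$ are born after it and die after it. There are at least $\eta N$ of them.

(d) If $f$ is alive when $g$ dies and $r(f)<r(g)$, then $g$ has the larger rank and is older. So marks, like the choices $U(f)$, occur only in $H(f)$. The blocks $f_0,\dots,f_{k+1}$ in Step 5 are therefore successively younger. That step leaves exactly one thread in each living block. ∎

## Appendix C: Proof of Lemma 2

We first check that a thread entering $f$ at $s$ comes from the predecessor of $(f,s)$. For odd $s$ this is immediate. For a birth at an even event, it holds because the youngest marked block is always selected.

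Now let $f$ be selected at an even event. Every younger marked block has a smaller value of $r$. An older marked block with $r\le r(f)$ is not selected, while the youngest older marked block with $r>r(f)$ is selected. This proves the claim.

(a) Whether a block is selected depends only on its own choices and on the marks of younger blocks at the same event. A predecessor depends only on the choices of older blocks. Hence the trace from $(g,s')$ is determined by three groups of variables:

- the values $U$ of blocks older than $g$;
- the marks at $s'$ of blocks older than $g$;
- all marks before $s'$.

The event that a trace takes a specified course up to $(g,s')$ involves none of these variables. Independence gives the claim.

(b) We may assume that the trace starts from a block younger than $h$. Let $\sigma$ be the event at which it first steps into a block that is not younger than $h$. Then $\sigma$ is determined by the choices of blocks younger than $h$.

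To step into $h$ other than at its death, the trace needs $U(h)=\sigma$ if $\sigma$ is odd, or a mark on $h$ at $\sigma$ if $\sigma$ is even. By Lemma 1(b), $U(h)$ is uniform on at least $r(h)/4$ events whenever it is defined. So in either case the probability is at most $4/r(h)$. ∎

## Appendix D: Proof of Lemma 3

Call an ordinary block *long* if it is younger than $h$ and has $r\ge\rho$. Call a thread *clean* at a given moment if it has visited $h$ and has not entered any long block at that block's birth.

Let $\nu$ be the number of threads that visit $h$. It is one more than the number of times $h$ is selected. By Lemma 1, the expected number of marks on $h$ is at most $1/2$. So $\mathbb E\nu\le3$.

If the trace visits $h$ and a long block, then one of the following two cases occurs.

**Case 1: the trace passes through the birth of a long block $g$, and its thread is clean just before that birth.**

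Since $r(g)\ge4$, the block $g$ is selected during its life. The trace must therefore step into $g$ at an event other than its death. By Lemma 2(b), this has probability at most $4/\rho$.

Let $\alpha(g)$ be the probability that the thread entering $g$ at birth is clean just beforehand. Each thread that visits $h$ is counted in this way for at most one long $g$, so $\sum_g\alpha(g)\le\mathbb E\nu$. By Lemma 2(a), Case 1 has probability at most $\sum_g(4/\rho)\alpha(g)\le12/\rho$.

**Case 2: the thread is clean in the first long block that the trace steps into.**

For a long block $g$ and an event $s$ after its birth and no later than its death, let $E(g,s)$ mean that the thread in $g$ just before $s$ is clean. Let $\theta$ be the largest of all the probabilities
$$\mathbb P(E(g,s))\qquad\text{and}\qquad\mathbb P(E(g,s)\mid U(g)=s),$$
where the second is taken over odd $s\in H(g)$.

The occurrence of $E(g,s)$ is determined by the marks before $s$ and by the values $U$ of $g$ and older blocks. Now condition on the trace first stepping into a long block at $s$, and on that block being $g$. This condition involves only marks at or after $s$, values $U$ of blocks younger than $g$, and possibly the requirement $U(g)=s$. Therefore Case 2 has probability at most $\theta$, for the trace from any entrance.

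It remains to bound $\theta$. A clean thread in $g$ just before $s$ entered $g$ at some event $s'<s$ at which $g$ was selected. There are three possibilities.

1. *The event $s'$ is odd.* This is impossible given $U(g)=s$. Without that conditioning, consider the $\nu$ threads that visit $h$, and the events at which they first leave the set of blocks older than $g$. None of these depends on $U(g)$, and $U(g)$ must equal one of these events. The probability is at most $4\,\mathbb E\nu/\rho\le12/\rho$.

2. *The event $s'$ is even, and the thread comes directly from $h$.* Then $g$ is marked at an event where $h$ is marked or dies. The probability is at most $(1/2+1)/\rho\le2/\rho$.

3. *The event $s'$ is even, and the thread comes from another block.* That block is younger than $h$ and has $r>r(g)$, so it is long. Thus $g$ is marked at $s'$, and Case 2 occurs for the trace from $(g,s')$. These two requirements are independent of each other. There are at most $r(g)/2$ choices of $s'$, so the probability is at most $(r(g)/2)\cdot\theta/r(g)=\theta/2$.

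The requirements used in possibilities 2 and 3 do not involve $U(g)$, so those bounds also hold given $U(g)=s$. Hence $\theta\le14/\rho+\theta/2$, that is, $\theta\le28/\rho$. Adding the two cases gives $40/\rho$. ∎

## Appendix E: Proof of Lemma 4

Let $f$ be the block containing the trace just after $s$. The marks at $s$ are independent of the course of the trace so far. Put $a=2$ if $f$ is born at $s$, and $a=r(f)$ otherwise.

Consider the ordinary blocks other than $f$ that are alive just before $s$ and have $a\le r<\rho$. They have distinct ranks below $\rho$. By Lemma 1(a), the probability that none of them is marked is at least
$$\prod_{k=1}^{\rho-1}\Big(1-\frac1{\max(k,a)}\Big)=\Big(1-\frac1a\Big)^a\frac a{\rho-1}\ge\frac a{4\rho}.$$
If $f$ is born at $s$, this already forces the predecessor to have $r\ge\rho$.

Otherwise we make two further requirements. The first is that $f$ is marked, which has probability $1/a$. The second is that no younger block with $r\ge\rho$ is marked. There are fewer than $\rho$ younger blocks, so this has probability at least $(1-1/\rho)^{\rho-1}\ge1/e$.

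The three requirements concern disjoint sets of marks. When all three hold, $f$ is selected and its predecessor has $r\ge\rho$. The probability is at least $1/(4e\rho)\ge1/(11\rho)$. ∎

## Appendix F: Proof of Lemma 5

For real $d>0$, let $\Gamma(d)$ be the largest probability of visiting $h$ over all entrances $(f,s)$ with $d(h,s)\ge d$. Set $\Gamma(d)=0$ if there is no such entrance. The bound $\Gamma(d)\le C_0/d$ is trivial for $d\le C_0$. For $d>C_0$, we show that
$$\Gamma(d)\le\frac{16000}d+\frac18\,\Gamma(d/4).\tag{5}$$
The lemma follows from (5) by induction on $\lceil\log_4d\rceil$.

Fix an entrance $(f,s)$ with $d(h,s)\ge d$, and put $\rho=\lfloor d/200\rfloor\ge d/400$. Call the blocks alive just after the death of $h$ *originals*. Let $s_0$ be the event at which the $\lceil d/2\rceil$-th original dies.

Suppose first that the trace visits $h$, and also visits a block with $r\ge\rho$ at some moment after $s_0$. That block is younger than $h$. By Lemma 3, this has probability at most $40/\rho\le16000/d$.

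Next we bound the probability that the trace avoids all blocks with $r\ge\rho$ after $s_0$. At least $d/2-1$ originals die strictly between $s_0$ and $s$. By Lemma 1(a), fewer than $\rho$ originals have $r<\rho$. By Lemma 1(b), there are thus at least $(d/2-\rho-2)/2\ge d/8$ even events in this range at which a block with $r\ge\rho$ dies. Lemma 4 bounds the probability of avoidance by
$$\Big(1-\frac1{11\rho}\Big)^{d/8}\le e^{-200/88}<\frac18.$$

If the trace does avoid these blocks, then just after $s_0$ it is in a block $f'$ with $r(f')<\rho$. It next passes through an entrance $(f',s')$ with $s'\le s_0$. We count the originals that die from $s'$ through $s_0$.

- At most one dies at $s'$.
- Fewer than $\rho$ have $r<\rho$.
- The others are older than $f'$, so their deaths lie in $H(f')$, which has fewer than $\rho$ elements.

The total is at most $2\rho$. Hence $s'$ comes after the death of $h$, and $d(h,s')\ge d/2-2\rho\ge d/4$. By Lemma 2(a), the trace goes on to visit $h$ with conditional probability at most $\Gamma(d/4)$. This proves (5). ∎

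## Appendix G: Proof of Lemma 6

Let the entrance be $(f,s)$, where $s$ belongs to boundary $b$. Every block that is counted contains a server numbered at most $b$. Put
$$S=\sum_{k=1}^N\frac1{\max(k,\eta N)}\le2+\log(1/\eta).$$

**Blocks of queue $i$ that contain server $b$.** The thread reads server $b$ in only one block. It leaves any other counted block $h$ of this kind while $h$ is still alive. By Lemma 2(b), this has probability at most $4/r(h)$. These blocks are alive together, so they have distinct ranks, and each has $r>\eta N$. Their expected contribution is at most $1+4S$.

**Blocks of queue $i$ that end before server $b$.** List them as $h_1,h_2,\dots$ in reverse order of death. There are at most $N$. Let $h_k$ end at server $a<b$, and write $d=d(h_k,s)$. The idle blocks of server $a$ die after $h_k$ and before $s$, so $d\ge\eta N\ge1$.

Among $h_1,\dots,h_{k-1}$, those that end at $a$ are counted in $d$, so there are at most $d$ of them. Let $k'$ be the number that end in $\{a+1,\dots,b-1\}$. We claim that $k'\le d$ as well.

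If $k'>0$, the interval $J=\{a+1,\dots,b\}$ has at least two servers. Exactly $N-d$ blocks are alive both just after the death of $h_k$ and just before $s$. They contain $J$, so they are real. The $k'$ blocks belong to $i$ and meet $J$ without containing it. Inequality (1) for $i$ and $J$ now gives $k'+(N-d)\le N$, as claimed.

Thus $k\le2d+1\le3d$, and so $d\ge\max(k,\eta N)/3$. By Lemma 5, these blocks contribute at most $3C_0S$. The total is at most $1+(4+3C_0)S\le R$. ∎

## Appendix H: Proof of Theorems 2 and 3

By Lemma 1(d), a thread never returns to a block. The servers that it reads in one block therefore form an interval, and Step 3 produces $c$-cluster allocations.

Let $l=\lceil2R\rceil$ and $q=\lceil\log_2(1/\eta)\rceil$. Choose $C_2$ so that $lq\le C_2\log^2(1/\epsilon)$ for all $\epsilon\le1/2$.

By Markov's inequality, the count in Lemma 6 reaches $l$ with probability at most $1/2$, from any entrance. If it does, restart the trace at the entrance of the $l$-th counted block, using Lemma 2(a). Repeating this shows that the count reaches $lq$ with probability at most $2^{-q}\le\eta$.

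Fix a real block $f$ of queue $i$ and a server $j$ in it. Exactly one thread reads $j$ in $f$. Condition on the entrance $(f,s)$ that this thread used. This condition involves none of the variables, listed in Appendix C, that determine the trace from $(f,s)$. The weight $w_{ij}$ is discarded only if the thread has read servers in at least $c\ge lq$ earlier blocks of queue $i$. This has probability at most $\eta$.

The expected discarded weight is therefore at most $\eta\,w_{\rm tot}$. By Markov's inequality, the test in Step 4 is passed with probability at least $1/2$.

There are at most $nm^2$ pairs $(i,I)$, and each has $w_i(I)\le\mathrm{OPT}_1$. So
$$w_{\rm tot}\ge(1-\eta)N\,\mathrm{OPT}_1-2nm^2\,\mathrm{OPT}_1\ge(1-2\eta)N\,\mathrm{OPT}_1.$$
The output has weight at least $(1-2\eta)w_{\rm tot}/N\ge(1-\epsilon)\mathrm{OPT}_1$. This proves Theorem 2.

The linear program has $O(nm^2)$ variables and constraints, so it can be solved in polynomial time. Splice has at most $N(m+1)$ events, each taking $O(N)$ operations, where $N=O(nm^2/\epsilon)$. It is run at most twice in expectation. This proves Theorem 3. ∎

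## Appendix I: Proof of Theorem 4

Put $V(t)=\sum_iQ_i(t)^2$ and $D_i(t)=\sum_jX_{ij}(t)Y_{ij}(t)$. Since $\sum_iD_i(t)\le mK$,
$$V(t)-V(t-1)\le nM^2+m^2K^2+2\sum_iQ_i(t-1)\big(A_i(t)-D_i(t)\big).$$
By Theorem 2, the sum $\sum_iQ_i(t-1)D_i(t)$ is at least $1-\epsilon$ times the weight of every single-carrier allocation. By the definition of $\Lambda_1$ and independence over timeslots, its conditional mean given $Q(t-1)$ is at least $\sum_iQ_i(t-1)(\mathbb EA_i(t)+\zeta)$. Hence
$$\mathbb EV(t)-\mathbb EV(t-1)\le nM^2+m^2K^2-2\zeta\sum_i\mathbb EQ_i(t-1).$$
Sum over $t=1,\dots,T$, divide by $2\zeta T$, and let $T\to\infty$. ∎
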